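# Probabilistic guarantees under controllable uncertainty with unknown hedging points

Claude

*Autonomous unpublished manuscript*

**Abstract** Under controllable uncertainty, an optimizer pays to shrink the intervals of $n$ uncertain cost coefficients before choosing a 0-1 solution. The classical reason to trust an uncertainty budget $\Gamma$ is that random costs exceed the robust value with probability at most $\exp(-\Gamma^2/(2n))$. We ask whether this survives queries. The normalized deviations are independent, have mean zero and lie in $[-1,1]$. Each query returns an interval around the true deviation, placed by an adversary who knows all costs. Solving the robust problem for the returned intervals can then fail with probability $1/2$, even if $\Gamma$ is linear in $n$. We show that, for every fixed query, a randomized rule restores the bound $\exp(-\Gamma^2/(2n))$. For binary queries and symmetric deviations, a deterministic rule attains the binomial bound of Bertsimas and Sim and also keeps the worst-case bound. For fractional queries, the two guarantees can conflict. Over all instances and deviations, including asymmetric ones, the budget needed to combine the worst-case bound with a vanishing failure probability has a sharp threshold at $\sqrt{(n\ln n)/2}$.

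## 1 Introduction

### 1.1 Motivation

Ley, Marx, Merkert, Niemann and Stiller [LMM+23] introduced optimization under *controllable uncertainty*. A query shrinks the interval of a cost coefficient towards a *hedging point*, either fully or by a fraction. If the hedging points are unknown, they are selected by an adversary, and the optimizer then solves a robust problem on the scenarios that remain. The scenarios are restricted by a budget $\Gamma$ on the sum of the normalized deviations.

Why should the resulting value be trusted? Without queries, Bertsimas and Sim [BS04] give an answer. Under independent symmetric deviations, the cost of a robust solution exceeds the robust value with probability at most $\exp(-\Gamma^2/(2n))$. A budget of order $\sqrt n$ is therefore enough, although the total deviation may be of order $n$. The true scenario is then far outside the scenario set, but this does no harm to a solution that was fixed in advance.

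Queries undermine this argument in two ways. First, the observed deviations use up the budget, so the model treats unobserved coefficients as nearly certain even though they are independent of everything observed. This is the mechanism called *budget deflection* in [LMM+23]. Second, a fractional query leaves freedom in where the interval is placed. Whoever places it can steer the optimizer towards a solution whose unobserved costs are high.

We ask whether the robust value can nevertheless be met with the usual probability. We fix the query and assume that the deviations are independent, have mean zero and lie in $[-1,1]$. A query returns an interval of the purchased length that contains the true deviation, also when that deviation is negative. We call a rule for choosing the solution *safe* if it never exceeds the robust value on the scenario set. Our results are as follows.

1. For every query, a randomized rule exceeds the robust value with probability at most $\exp(-\Gamma^2/(2n))$, however the intervals are placed. It does not depend on the distribution, and it can be computed in polynomial time if the underlying problem can be solved in polynomial time (Theorem 3.6). More generally, every guarantee certified by conditional value at risk carries over without loss for polyhedral scenario sets (Theorem 3.5).
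2. For binary queries, a deterministic safe rule achieves $\exp(-(\Gamma-1)^2/(2n))$. For symmetric deviations it achieves exactly the binomial bound of [BS04] (Theorem 4.2).
3. For fractional queries, safe rules can need a larger budget. Above $\sqrt{(n\ln n)/2}$, by any constant factor, some safe rule fails with probability tending to zero. Below this threshold, there are instances with asymmetric deviations on which every safe rule fails with probability tending to one (Theorem 4.3).
4. For symmetric deviations and every query, a deterministic rule with only $K\le\Gamma^2/(512n)$ solutions achieves $3\exp(-K/8)$ (Theorem 5.2).

### 1.2 Related work

The question lies between optimization with queries and probabilistic guarantees for robust optimization. We summarize both areas and name the ideas we borrow.

**Queries in robust optimization** With binary queries, the model is decision-dependent information discovery [VGY22]. Exact reformulations are given in [OPR24], hardness results in [CGOP26], and a distributionally robust variant in [JGVH24]. Queries that return smaller intervals also appear in explorable uncertainty [GSS11]. From [LMM+23] we use the model and the polynomial-time evaluation of a fixed query. We know of no earlier bound of the Bertsimas–Sim type for partially observed costs, with binary or fractional queries.

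**Probabilistic guarantees** The classical bounds are due to [BN00, BS04]. They extend to functions that are concave in the uncertainty [BGK18, BdHP21]. This covers two extreme cases of our question. Without queries the cost is linear, and if everything is revealed it is a minimum of linear functions. In between, the cost under a rule is in general neither concave nor continuous. That the budget bound may become ineffective outside its usual setting is pointed out in [RRS21]. Violation bounds for multistage problems have been obtained by sampling [VKR12, MDP25]. They concern sampled programs rather than the value of a given small scenario set.

**Convex tail bounds** Conditional value at risk and its use for chance constraints are developed in [RU00, NS06]. We use Hoeffding's comparison with random signs [Hoe63] and an estimate for binomial tails that goes back to Kemperman, see [Ben04]. The supermartingale in Section 4.1 is modeled on the induction in [BS04].

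**Finite adaptability and randomization** That $n+1$ solutions suffice under objective uncertainty is known from [HKW15, BK17]. We use the corresponding consequence of Helly's theorem. The benefit of randomized decisions under ambiguity is studied in [DKW19].

**Structure of the paper** Section 2 defines violation probabilities and shows that solving the inner robust problem gives no guarantee. Section 3 constructs the randomized rule. Safe rules are treated in Section 4 and rules with few solutions in Section 5.

## 2 Violation probabilities for a fixed query

Let $Y\subseteq\{0,1\}^n$ be non-empty, let $c,d\in\mathbb R^n_{\ge0}$, and let $f(u,y)=(c+d\cdot u)^\top y$, where $d\cdot u$ is the componentwise product. The problem with unknown hedging points is

$$\min_{x\in X}\ \max_{b}\ \min_{y\in Y}\ \max_{u\in\mathcal U(x,b)}\ q(x)+f(u,y).\tag{UHP}$$

As in [LMM+23, Section 4.1], both ends of an interval have the same query function $\phi_e$. The query $x_e$ and the hedging point $b_e\in[0,1]$ confine $u_e$ to $[w_e,w_e+\ell_e]$, where $w_e=\phi_e(x_e)b_e$ and $\ell_e=1-\phi_e(x_e)$.

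We fix any query $x$, for instance an optimal one, and drop the constant $q(x)$. Let $S=\{e:\phi_e(x_e)>0\}$. The query is *binary* if $\ell_e=0$ for all $e\in S$. Vectors in $\mathbb R^S$ are extended by zeros, and $z^+=\max\{z,0\}$ is taken componentwise.

**Definition 2.1** (Report and robust value). A vector $w\in\mathbb R^S$ is a *report* of $u\in\mathbb R^n$ if $w_e\le u_e\le w_e+\ell_e$ for all $e\in S$. For a non-empty polyhedron $\mathcal U\subseteq(-\infty,1]^n$, let $\mathcal U(w)$ be the set of scenarios in $\mathcal U$ of which $w$ is a report. The *robust value* is

$$V=\max_{w:\,\mathcal U(w)\ne\emptyset}\ \min_{y\in Y}\ \max_{u\in\mathcal U(w)}f(u,y).$$

For $\mathcal U\subseteq[0,1]^n$, this is the value of the three inner levels of (UHP). Indeed, the part of any reported interval that lies in $[0,1]$ is contained in the interval of some hedging point.

**Definition 2.2** (Rule). A *rule* assigns to each report a solution, or a probability distribution on $Y$. It is *safe* if $f(u,y)\le V$ whenever $u\in\mathcal U(w)$ and $y$ has positive probability on report $w$.

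Let the true scenario be a random vector $\xi$, not necessarily in $\mathcal U$. An adversary who knows the rule and all of $\xi$ selects a report of $\xi$. Then the rule draws $y$. The *violation probability* is the supremum of $\mathbb P(f(\xi,y)>V)$ over all such adversaries.

**Definition 2.3** (Deviations). We call $\xi$ *centered* if its coordinates are independent, have mean zero and lie in $[-1,1]$. We call it *symmetric* if, in addition, each $\xi_e$ has the same distribution as $-\xi_e$.

Thus, as in [BS04], costs can fall below their nominal values, and reports may show this. Our proofs do not depend on how $\ell_e$ arises from $x_e$. One may equally shrink $[-1,1]$ and set $\ell_e=2(1-\phi_e(x_e))$, provided $V$ is computed with those lengths.

Except in Sections 3.1 and 3.2, the scenario set is

$$\mathcal U_\Gamma=\Big\{u\in[0,1]^n\ \Big|\ \sum_{e}u_e\le\Gamma\Big\},\qquad 1\le\Gamma<n.$$

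Admitting negative deviations does not change its robust value. Let $\mathcal U_\Gamma^\downarrow=\mathcal U_\Gamma-\mathbb R^n_{\ge0}=\{u:u^+\in\mathcal U_\Gamma\}$.

**Observation 2.4.** All polyhedra $\mathcal U$ with $\mathcal U_\Gamma\subseteq\mathcal U\subseteq\mathcal U_\Gamma^\downarrow$ have the same robust value.

*Proof.* The value is monotone in $\mathcal U$. If $u\in\mathcal U_\Gamma^\downarrow(w)$, then $u^+\in\mathcal U_\Gamma(w^+)$ and $f(u,y)\le f(u^+,y)$ for all $y$. ∎

Next we record the dualization of [BS03] in the form we need.

**Observation 2.5.** Let $t\in\mathbb R^n_{\ge0}$, $g\ge0$ and $H=\max\{t^\top u: u\in[0,1]^n,\ \sum_e u_e\le g\}$. There are $\theta\ge0$ and $\gamma\in[0,1]^n$ with $H=g\theta+\sum_e(t_e-\theta)^+$ and

$$t^\top u-H\le\theta(\gamma^\top u-g)\qquad\text{for all }u\in(-\infty,1]^n.\tag{1}$$

*Proof.* LP duality gives $\theta$. Choose $\gamma$ with $\theta\gamma_e=\min\{t_e,\theta\}$. Then $t_eu_e\le\theta\gamma_eu_e+(t_e-\theta)^+$. ∎

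Let $W_k$ be a sum of $k$ independent uniform signs, and let $Z$ be independent of it and uniform on $[0,2]$. Set

$$B(k,g)=\mathbb P(W_k+Z>g).$$

This function interpolates $\mathbb P(W_k\ge g)$ linearly between the values of $W_k$. Hence $B(n,\Gamma)$ is the binomial bound that [BS04] proves for symmetric deviations without queries. We also use Hoeffding's inequality [Hoe63], which gives $\mathbb P(a^\top\xi\ge s)\le\exp(-s^2/(2\|a\|_2^2))$ for centered $\xi$ and $s>0$.

The obvious rule is to solve the inner robust problem of (UHP). It has no comparable guarantee.

**Example 2.6** (Budget deflection by random data). Consider a shortest path problem with two bundles of parallel edges in series. The first has $m\ge2$ edges with $c_e=d_e=1$, all queried exactly. The second is not queried. It has a certain edge with $(c_e,d_e)=(4,0)$ and a risky edge with $(c_e,d_e)=(3,3)$. Let $\Gamma=m/2$. Taking the cheapest edge of the first bundle and the certain edge shows $V\le 5.5$.

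Let $\xi$ be symmetric, with values $\pm1/2$ on the first bundle and $\pm1$ on the risky edge. To admit negative reports, use the two-sided set $\{u\in[-1,1]^n:\sum_e|u_e|\le\Gamma\}$, which has the same robust value by Observation 2.4. Every report is feasible and exhausts the budget exactly. The inner robust problem therefore selects the risky edge, and the cost is at least $6.5$ with probability $1/2$. In contrast, $\exp(-\Gamma^2/(2n))$ is exponentially small in $m$.

## 3 A randomized rule for arbitrary queries

In the first two subsections, $\mathcal U\subseteq(-\infty,1]^n$ is any non-empty polyhedron. Its support function is $h(t)=\sup_{u\in\mathcal U}t^\top u$.

### 3.1 Scores from duality

We bound the cost of a solution by two terms. One is a fixed affine function of the scenario. The other is a *score* that the optimizer can compute from the report.

**Lemma 3.1.** There is a set $\hat Y\subseteq Y$ of at most $n+1$ solutions, together with $p_y\ge0$ and $\lambda^y\in\mathbb R^S$ for $y\in\hat Y$, such that

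$$t^y=p_y(d\cdot y)-\lambda^y,\qquad \kappa_y=p_yc^\top y+\ell^\top(\lambda^y)^++h(t^y)$$

satisfy $h(t^y)<\infty$ and

$$\sum_{y\in\hat Y}p_y=1,\qquad\sum_{y\in\hat Y}\lambda^y=0,\qquad\sum_{y\in\hat Y}\kappa_y=V.\tag{2}$$

The scores $s_y(w)=p_yV-\kappa_y-(\lambda^y)^\top w$ sum to zero for every $w$. For every $u\in\mathbb R^n$ and every report $w$ of $u$,

$$p_y\big(f(u,y)-V\big)\le(t^y)^\top u-h(t^y)-s_y(w).\tag{3}$$

*Proof.* For $y\in Y$, consider the set of all $w\in\mathbb R^S$ for which some $u\in\mathcal U(w)$ has $f(u,y)>V$. These sets are convex and have empty intersection. By Helly's theorem, at most $|S|+1$ of them already have empty intersection. Let $\hat Y$ consist of the corresponding solutions. Replacing $Y$ by $\hat Y$ does not change $V$.

Thus $V$ is the value of the linear program

$$\begin{aligned}\max\quad&R\\ \text{s.t.}\quad&R\le f(u^y,y)&&\forall y\in\hat Y\\ &w_e+v^y_e-u^y_e=0&&\forall y\in\hat Y,\ e\in S\\ &u^y\in\mathcal U,\quad0\le v^y\le\ell&&\forall y\in\hat Y.\end{aligned}$$

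We dualize the first two groups of constraints with multipliers $p_y$ and $\lambda^y$. The free variables $R$ and $w$ force the first two equations in (2). Maximizing over $v^y$ and $u^y$ gives the dual objective $\sum_y\kappa_y$. Strong duality proves (2), and the scores sum to zero as a consequence.

If $w$ is a report of $u$, then $(\lambda^y)^\top u\le(\lambda^y)^\top w+\ell^\top(\lambda^y)^+$. Inserting this into $p_yf(u,y)=p_yc^\top y+(t^y)^\top u+(\lambda^y)^\top u$ gives (3). ∎

Note that (3) also holds outside the scenario set.

**Observation 3.2.** There is a deterministic rule with values in $\hat Y$ whose choice $y$ satisfies $f(u,y)\le V$ whenever $(t^y)^\top u\le h(t^y)$. In particular, it is safe.

*Proof.* If some score is positive, choose such a solution. Under the stated condition the right-hand side of (3) is negative, so $f(u,y)<V$. Otherwise all scores are zero, and any $y$ with $p_y>0$ will do. ∎

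The usual guarantee without queries is the condition

$$\mathbb P\big(t^\top\xi>h(t)\big)\le\varepsilon\qquad\text{for all }t,\tag{4}$$

see [BGK18, Theorem 1]. Under (4), Observation 3.2 and a union bound give a violation probability of at most $(n+1)\varepsilon$. If only (4) is known, a loss of order $n$ is unavoidable.

**Example 3.3.** Let $n=2k$. The task is to select one of the unqueried elements $1,\dots,k$, which have $c_e=0$ and $d_e=1$. The other $k$ elements are queried exactly. Let

$$\mathcal U=\Big\{u\in[0,1]^{2k}\ \Big|\ \sum_{i=1}^k u_{k+i}=1,\quad u_i+u_{k+i}\le1\ \ \forall i\in[k]\Big\}.$$

Then $V=1-1/k$. Let $\xi_1,\dots,\xi_k$ be independent and uniform on $\{0,1\}$. Let $(\xi_{k+1},\dots,\xi_{2k})$ be the $J$-th unit vector, for an independent uniform index $J$. Every rule has violation probability $1/2$.

Yet (4) holds with $\varepsilon=1/k$. The vector $\xi$ satisfies the equation and the bounds in $\mathcal U$. By LP duality, for each $t$ there is thus a $\mu\ge0$ such that $t^\top\xi>h(t)$ implies $\sum_i\mu_i(\xi_i+\xi_{k+i}-1)>0$. This requires $\xi_i=1$ for all $i$ with $\mu_i\ge\mu_J$, which has probability at most $\frac1k\sum_{j=1}^k2^{-j}<\frac1k$.

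### 3.2 Transfer of convex guarantees

The loss disappears if (4) is certified by a convex bound. Let $\mathcal P$ be a class of distributions of $\xi$. Independence is not required here.

**Assumption 3.4.** For every $t$ with $h(t)<\infty$ there is an $r(t)\ge0$ such that, for all distributions in $\mathcal P$,

$$\mathbb E\big(t^\top\xi-h(t)+r(t)\big)^+\le\varepsilon\,r(t).$$

For a single integrable distribution and $0<\varepsilon<1$, this says that the conditional value at risk of $t^\top\xi$ at tail level $\varepsilon$ is at most $h(t)$. Since $(1+z)^+\le\exp(z)$, the assumption also covers Chernoff bounds that hold uniformly on $\mathcal P$.

**Theorem 3.5** (Transfer). Under Assumption 3.4, for every query there is a randomized rule that uses at most $n+1$ solutions and has violation probability at most $\varepsilon$ for all distributions in $\mathcal P$.

*Proof.* Apply Lemma 3.1. Let $r_y=r(t^y)$ and $\bar r=\sum_yr_y$. If $\bar r=0$, then almost surely $(t^y)^\top\xi\le h(t^y)$ for all $y\in\hat Y$, and we use Observation 3.2. Otherwise, on report $w$, choose $y\in\hat Y$ with probability

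$$\frac{(s_y(w)+r_y)^+}{\sum_{y'\in\hat Y}(s_{y'}(w)+r_{y'})^+}.\tag{5}$$

The denominator is at least $\bar r$ because the scores sum to zero. If $f(\xi,y)>V$, then (3) gives $s_y(w)\le(t^y)^\top\xi-h(t^y)$. Given $\xi$ and $w$, the probability of a violation is therefore at most

$$\frac1{\bar r}\sum_{y\in\hat Y}\big((t^y)^\top\xi-h(t^y)+r_y\big)^+.$$

This bound does not depend on the report. By Assumption 3.4, its expectation is at most $\varepsilon$. ∎

The proof shows why steering fails. To give a violating solution much weight, the adversary needs a correspondingly large value of a linear function that was fixed in advance.

### 3.3 Budgeted uncertainty

**Theorem 3.6.** For the scenario set $\mathcal U_\Gamma$ and every query, there is a randomized rule with at most $n+1$ solutions whose violation probability is at most

$$\min\Big\{\exp\Big(-\frac{\Gamma^2}{2n}\Big),\ 2.72\,B(n,\Gamma)\Big\}$$

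for all centered $\xi$. If the data are rational and linear functions can be minimized over $Y$ in polynomial time, then the rule can be constructed and its probabilities evaluated in polynomial time.

*Proof.* By Observation 2.4 we may work with $\mathcal U^\downarrow_\Gamma$. Its support function is finite exactly for $t\ge0$, where it agrees with that of $\mathcal U_\Gamma$.

Fix $\rho>0$. For $t\ge0$, take $\theta$ and $\gamma$ from Observation 2.5 with $g=\Gamma$, and set $r(t)=\theta\rho$. Then

$$\mathbb E\big(t^\top\xi-h(t)+r(t)\big)^+\le\theta\,\mathbb E(\gamma^\top\xi-\Gamma+\rho)^+\le\theta\,\mathbb E(W_n-\Gamma+\rho)^+.$$

For the second inequality, replace the variables $\gamma_e\xi_e$ by uniform signs one at a time. The expectation cannot decrease, since a convex function on $[-1,1]$ lies below its chord. Thus Assumption 3.4 holds with

$$\varepsilon_\rho=\frac1\rho\,\mathbb E(W_n-\Gamma+\rho)^+.$$

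We apply Theorem 3.5 with the $\rho$ that minimizes $\varepsilon_\rho$. The function $\rho\mapsto\varepsilon_\rho$ is monotone between consecutive points at which $\Gamma-\rho$ is a value of $W_n$. It is unbounded near zero and increasing for $\rho\ge\Gamma+n$. Hence one of these points is a minimizer. To bound the minimum, we try two values of $\rho$.

For $\rho=n/\Gamma$,

$$\varepsilon_\rho\le\mathbb E\exp\Big(\frac{W_n-\Gamma}\rho\Big)\le\exp\Big(\frac n{2\rho^2}-\frac\Gamma\rho\Big)=\exp\Big(-\frac{\Gamma^2}{2n}\Big).$$

For the second bound, let $G$ interpolate $\mathbb P(W_n\ge s)$ log-linearly between the values of $W_n$, with $G=1$ below $-n$ and $G=0$ above $n$. Then $\mathbb P(W_n\ge s)\le G(s)\le B(n,s)$. Binomial tails are log-concave, and $G$ is strictly decreasing on $[-n,n]$. So there is a $\rho>0$ with $G(s)\le G(\Gamma)\exp(-(s-\Gamma)/\rho)$ for all $s$. For this $\rho$,

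$$\varepsilon_\rho=\frac1\rho\int_{\Gamma-\rho}^\infty\mathbb P(W_n\ge s)\,ds\le\exp(1)\,G(\Gamma)\le2.72\,B(n,\Gamma).$$

It remains to compute the rule. Let $\bar\ell_e=\min\{\ell_e,1\}$ for $e\in S$ and $\bar\ell_e=1$ otherwise. By [LMM+23, Section 4], $V$ is the maximum of $R$ subject to $0\le w_e\le1-\bar\ell_e$, $\sum_ew_e\le\Gamma$ and

$$R\le f(w,y)+\theta\Big(\Gamma-\sum_ew_e\Big)+\sum_e\bar\ell_e(d_e-\theta)^+y_e\qquad\forall y\in Y,\ \theta\in\{0,d_1,\dots,d_n\}.$$

These constraints can be separated by solving $n+1$ nominal problems. The ellipsoid method therefore yields a basic optimal dual solution in polynomial time [GLS88, Lemma 6.5.15]. The at most $n+1$ solutions in its support can serve as $\hat Y$. Writing $\mathcal U_\Gamma^\downarrow$ as $\mathcal U_\Gamma-\mathbb R^n_{\ge0}$, the program in Lemma 3.1 has polynomial size. Its dual gives the scores, and Observation 2.5 gives the numbers $r_y$ in (5). ∎

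## 4 Safe rules

The rule (5) need not be safe. We now ask for the worst-case bound on $\mathcal U_\Gamma$ and the probabilistic bound at the same time. Here binary and fractional queries behave differently.

### 4.1 Binary queries

Let $S=\{1,\dots,m\}$ be queried exactly. We repair the budget accounting that failed in Example 2.6. An observed deviation will be charged with its sign and at a rate between zero and one.

Let $\mathbf 1_j$ be the $j$-th unit vector. For a cost vector $a\in\mathbb R^n$ and a budget $g\ge0$, define

$$\begin{aligned}V_m(a,g)&=\min_{y\in Y}\Big(a^\top y+\max\Big\{\sum_{e>m}d_ey_eu_e\ \Big|\ u\in[0,1]^n,\ \sum_eu_e\le g\Big\}\Big),\\ V_{j-1}(a,g)&=\max_{0\le z\le\min\{1,g\}}V_j(a+zd_j\mathbf 1_j,\ g-z)\qquad(j=m,\dots,1).\end{aligned}$$

Then $V_0(c,\Gamma)=V$ and $V_j(a,0)=\min_ya^\top y$. The function $V_m$ is concave, piecewise linear and non-decreasing in $(a,g)$. The recursion preserves these properties.

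**Lemma 4.1.** For $j\in[m]$, $a\in\mathbb R^n$ and $g\ge1$, there is a rate $\gamma\in[0,1]$ with

$$V_j(a+zd_j\mathbf 1_j,\ g-\gamma z)\le V_{j-1}(a,g)\qquad\text{for all }z\in[-1,1].$$

*Proof.* Let $\Phi(z,s)=V_j(a+zd_j\mathbf 1_j,g-s)$ on $\mathbb R\times(-\infty,g]$. Its maximum on the segment $\{(z,z):0\le z\le1\}$ is $M=V_{j-1}(a,g)$. By LP duality, $\Phi$ has an affine majorant $\kappa+\alpha z-\beta s$ whose maximum on this segment is also $M$. That is, $\kappa+(\alpha-\beta)^+=M$.

Since $\Phi$ is non-decreasing in $z$ and non-increasing in $s$, letting $z\to\infty$ and $s\to-\infty$ separately shows $\alpha,\beta\ge0$. Choose $\gamma\in[0,1]$ with $\beta\gamma=\min\{\alpha,\beta\}$. For $z\in[-1,1]$ we have $\gamma z\le g$ and $\Phi(z,\gamma z)\le\kappa+(\alpha-\beta)^+z\le M$. ∎

**Theorem 4.2.** For the scenario set $\mathcal U_\Gamma$ and every binary query, there is a deterministic safe rule whose violation probability is at most $B(n,\Gamma)$ for all symmetric $\xi$ and at most $\exp(-(\Gamma-1)^2/(2n))$ for all centered $\xi$.

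*Proof.* We first describe the rule. Start with $a^0=c$ and $g_0=\Gamma$. As long as $j\le m$ and $g_{j-1}\ge1$, take the smallest rate $\gamma_j$ that Lemma 4.1 allows for $(a^{j-1},g_{j-1})$, and set

$$a^j=a^{j-1}+w_jd_j\mathbf 1_j,\qquad g_j=g_{j-1}-\gamma_jw_j.$$

Let $k$ be the last index reached. Then $g_k\ge0$ and $V_k(a^k,g_k)\le V$. If $\sum_{k<e\le m}|w_e|\le g_k$, choose a solution attaining

$$V_m\Big(a^k+\sum_{k<e\le m}|w_e|d_e\mathbf 1_e,\ \ g_k-\sum_{k<e\le m}|w_e|\Big)\le V_k(a^k,g_k)\le V.\tag{6}$$

Otherwise choose a solution minimizing $(a^k)^\top y$. Ties are broken in a fixed order. In both cases $(a^k)^\top y\le V$, and $y$ depends on $w_{k+1},\dots,w_m$ only through their absolute values.

For $u\in\mathcal U_\Gamma$ we have $g_k\ge\Gamma-\sum_{e\le k}u_e\ge\sum_{e>k}u_e$. So the first case applies, and the budget left in (6) covers the unobserved deviations. Hence $f(u,y)\le V$, and the rule is safe.

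Now let the scenario be $\xi$. We define a stopping time $\tau$.

- If $g_k<1$, let $\tau=k$. A violation requires $\sum_{e>\tau}d_ey_e\xi_e>0$.
- If $g_k\ge1$, then $k=m$. By (6) and Observation 2.5 with budget $g_m$, a violation requires $\sum_{e>m}\gamma_e\xi_e>g_m$, for rates $\gamma_e\in[0,1]$ determined by $\xi_1,\dots,\xi_m$. For the analysis, continue the recursion $g_j=g_{j-1}-\gamma_j\xi_j$ until $g_j<1$ or $j=n$, and call the last index $\tau$. A violation requires $\sum_{e>\tau}\gamma_e\xi_e>g_\tau\ge0$.

If $g_\tau\ge1$, then $\tau=n$ and there is no violation. For centered $\xi$, the process $g_{\min\{j,\tau\}}$ is a martingale with increments in $[-1,1]$. The Azuma–Hoeffding inequality gives $\mathbb P(g_\tau<1)\le\exp(-(\Gamma-1)^2/(2n))$.

Let $\xi$ be symmetric. In either case above, the sum over $e>\tau$ is symmetric given $\xi_1,\dots,\xi_\tau$. The conditional probability of a violation is thus at most $1/2$, and it is zero if $g_\tau\ge1$. Since $B(i,g)\ge1/2$ for $g\le1$, it is always at most $B(n-\tau,g_\tau)$.

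The density of $W_i+Z-1$ is even and non-increasing on $[0,\infty)$. For $g\ge1$, the function $z\mapsto B(i,g-z)+B(i,g+z)$ is therefore non-decreasing on $[0,1]$. For $\gamma\in[0,1]$ and $g\ge1$, symmetry gives

$$\mathbb E\,B(i,g-\gamma\xi_j)\le\tfrac12\big(B(i,g-1)+B(i,g+1)\big)=B(i+1,g).$$

Hence $B(n-j,g_j)$, stopped at $\tau$, is a supermartingale, and $\mathbb E\,B(n-\tau,g_\tau)\le B(n,\Gamma)$. ∎

The binomial bound is tight in the same sense as without queries. Let $Y$ contain only the all-ones vector, let all $d_e=1$, and let $\xi$ consist of uniform signs. For any query, the violation probability is $\mathbb P(W_n>\Gamma)$. Its ratio to $B(n,\Gamma)$ tends to one as $\Gamma$ increases to a value of $W_n$.

### 4.2 A sharp threshold for fractional queries

**Theorem 4.3.** Consider the scenario set $\mathcal U_\Gamma$. Let $\Gamma^*=\sqrt{(n\ln n)/2}$ and fix $\eta\in(0,1)$.

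(a) If $\Gamma\ge(1+\eta)\Gamma^*$, then for every instance and query there is a deterministic safe rule with violation probability at most $n^{-\eta^2/4}+2n^{-\eta}$ for all centered $\xi$.

(b) If $1\le\Gamma\le(1-\eta)\Gamma^*$, then there are an instance, a fractional query and a centered $\xi$ for which every safe rule, randomized or not, has violation probability $1-o(1)$ as $n\to\infty$.

*Proof.* (a) Use Observation 3.2 for $\mathcal U_\Gamma^\downarrow$. By (1), a violation implies $\gamma^\top\xi>\Gamma$ for one of at most $n+1$ fixed vectors $\gamma\in[0,1]^n$. Write

$$\gamma^\top\xi=\tfrac12\sum_e\xi_e+\sum_e\big(\gamma_e-\tfrac12\big)\xi_e.$$

The first term is the same for all these vectors. By Hoeffding's inequality, it exceeds $\eta\Gamma^*/2$ with probability at most $n^{-\eta^2/4}$. For each $\gamma$, the second term exceeds $(1+\eta/2)\Gamma^*$ with probability at most $n^{-(1+\eta/2)^2}\le n^{-1-\eta}$. A union bound finishes the proof.

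(b) Let $k=\lceil n/\ln n\rceil$, $N=n-k$, $\delta=1/k^2$ and $c=0$. The elements $1,\dots,k$ have $d_e=k$ and are queried with $\ell_e=\delta$. Their deviations equal $\delta$ with probability $1/(1+\delta)$ and $-1$ otherwise. The other $N$ elements have $d_e=1$ and are not queried. Their deviations are uniform signs. All deviations are independent, so $\xi$ is centered.

There are $k$ solutions. Solution $i$ consists of element $i$ and a set $A_i$ of unqueried elements. We choose these sets such that $|A_i|\ge\Gamma$ for all $i$ and

$$\mathbb P\Big(\max_i\sum_{e\in A_i}\xi_e\ge\Gamma+1\Big)=1-o(1).\tag{7}$$

To see that this is possible, let $A_i=\{e>k:\sigma_{ie}=1\}$ for independent uniform signs $\sigma_{ie}$. Then

$$\sum_{e\in A_i}\xi_e=\tfrac12\sum_{e>k}\xi_e+\tfrac12\sum_{e>k}\sigma_{ie}\xi_e,$$

and the $k$ sums $\sum_{e>k}\sigma_{ie}\xi_e$ are independent copies of $W_N$. For $z\to\infty$ with $z=o(N^{1/6})$, we have $\mathbb P(W_N\ge z\sqrt N)=\exp(-(1+o(1))z^2/2)$, see [Fel68, Section VII.6]. Therefore

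$$k\,\mathbb P\big(W_N\ge(2-\eta)\Gamma^*\big)=n^{1-(1-\eta/2)^2+o(1)}\to\infty.$$

With probability $1-o(1)$, one of the copies is at least $(2-\eta)\Gamma^*$. By Hoeffding's inequality, with probability $1-o(1)$ we also have $\sum_{e>k}\xi_e\ge2-\eta\Gamma^*$ and $|A_i|\ge N/4\ge\Gamma$ for all $i$. By averaging, suitable fixed sets $A_i$ exist.

Next we bound $V$. Given a report, take $i$ with the smallest $w_i$. Every $u\in\mathcal U_\Gamma(w)$ has $u_i\le u_j+\delta$ for all $j\le k$. The cost of solution $i$ is at most $ku_i+\Gamma-\sum_{j\le k}u_j$. Hence

$$V\le\Gamma+(k-1)\delta.$$

Let $w^i$ be the report with entry $0$ at $i$ and entry $\delta$ at all other queried elements. On this report, a safe rule must choose solution $i$. Indeed, for $j\ne i$, let $u_i=0$, let $u_j=2\delta$, and let the other queried deviations equal $\delta$. Place the remaining budget $\Gamma-k\delta$ on $A_j$. This scenario lies in $\mathcal U_\Gamma(w^i)$, and solution $j$ has cost $\Gamma+k\delta>V$.

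With probability at least $1-1/k$, all queried deviations equal $\delta$. Then every $w^i$ is a report of $\xi$. The adversary selects $i$ maximizing $\sum_{e\in A_i}\xi_e$. By (7), the resulting cost is at least $\Gamma+1>V$ with probability $1-o(1)$. ∎

Part (b) applies in particular to every rule that solves the inner robust problem on feasible reports. It uses nearly exact queries and asymmetric deviations. With exact queries on the same instance, Theorem 4.2 gives a vanishing violation probability as soon as $\Gamma/\sqrt n\to\infty$.

The rule (5) avoids this obstruction by giving up part of the worst-case protection. Suppose $\Gamma^2\ge n$ and take $\rho=n/\Gamma$ in the proof of Theorem 3.6. For $u\in\mathcal U_{\Gamma-\rho}$, inequality (1) gives $(t^y)^\top u-h(t^y)\le-r_y$. By (3), every solution with positive weight has $f(u,y)<V$. So this rule achieves $\exp(-\Gamma^2/(2n))$ and still never exceeds $V$ on scenarios with budget $\Gamma-n/\Gamma$.

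## 5 Deterministic rules with few solutions

For symmetric deviations, randomization can be avoided for every query, at the price of a constant factor in the exponent. The idea is to leave the adversary only a few solutions to steer between. We first turn the scores into monotone functions of the report.

**Lemma 5.1.** For the scenario set $\mathcal U_\Gamma$ and every query, there is a finitely supported distribution on triples $(y,a,\gamma)\in Y\times\mathbb R^S_{\ge0}\times[0,1]^n$ with $\mathbb E\,a_e\le1$ for all $e$ such that

$$f(u,y)>V\quad\Longrightarrow\quad a^\top w+\gamma^\top u\ge\Gamma/2$$

for every triple in the support, every $u\in(-\infty,1]^n$ and every report $w$ of $u$.

*Proof.* Apply Lemma 3.1 to $\mathcal U_\Gamma^\downarrow$. Then $t^y\ge0$ and $h(t^y)=\Gamma\theta_y+\sum_e(t^y_e-\theta_y)^+$ for some $\theta_y\ge0$. Let $\Theta=\sum_y\theta_y$, $\beta^y=(\lambda^y)^+$ and $\alpha^y=(-\lambda^y)^+$. The vector

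$$z^y=t^y-\alpha^y=p_y(d\cdot y)-\beta^y$$

is non-negative, because $\alpha_e^y=0$ or $\beta^y_e=0$ for each $e$. Consequently,

$$(z_e^y-\theta_y)^++(\alpha_e^y-\theta_y)^+\le(t_e^y-\theta_y)^+.$$

Choose $\gamma^y\in[0,1]^n$ with $\theta_y\gamma_e^y=\min\{z_e^y,\theta_y\}$. We have $p_yf(u,y)=p_yc^\top y+(z^y)^\top u+(\beta^y)^\top u$. Using $u\le1$, and $u\le w+\ell$ on $S$, we obtain

$$p_yf(u,y)\le\kappa_y-\Gamma\theta_y-\sum_e(\alpha^y_e-\theta_y)^++\theta_y(\gamma^y)^\top u+(\beta^y)^\top w.$$

By (2), $\sum_y\beta_e^y=\sum_y\alpha^y_e\le\Theta+\sum_y(\alpha^y_e-\theta_y)^+$. Scaling down coordinatewise gives vectors $0\le\hat\beta^y\le\beta^y$ with

$$\sum_y\hat\beta_e^y\le\Theta,\qquad\sum_y(\beta^y_e-\hat\beta^y_e)\le\sum_y(\alpha_e^y-\theta_y)^+.$$

Set $\sigma_y=p_yV-\kappa_y+\Gamma\theta_y+\sum_e\big((\alpha^y_e-\theta_y)^+-\beta^y_e+\hat\beta^y_e\big)$. Then $\sum_y\sigma_y\ge\Gamma\Theta$, and $w\le1$ implies

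$$p_y\big(f(u,y)-V\big)\le\theta_y(\gamma^y)^\top u+(\hat\beta^y)^\top w-\sigma_y.\tag{8}$$

If $\Theta=0$, the right-hand side is $-\sigma_y$. Choose $y$ with $\sigma_y>0$ or, if all $\sigma_y$ vanish, with $p_y>0$. This solution never exceeds $V$, so the single triple $(y,0,0)$ suffices.

If $\Theta>0$, draw $y$ with probability proportional to $\sigma_y^+$. Then $\mathbb E[\theta_y/\sigma_y]\le1/\Gamma$ and $\mathbb E[\hat\beta_e^y/\sigma_y]\le1/\Gamma$. Condition on $\theta_y/\sigma_y\le2/\Gamma$, which has probability at least $1/2$ by Markov's inequality. Set $a=\Gamma\hat\beta^y/(2\sigma_y)$ and $\gamma=\Gamma\theta_y\gamma^y/(2\sigma_y)$. Then $\mathbb E\,a_e\le1$ and $\gamma\in[0,1]^n$, and the implication follows from (8). ∎

**Theorem 5.2.** Let $K\ge1$ be an integer with $\Gamma^2\ge512\,nK$. For the scenario set $\mathcal U_\Gamma$ and every query, there is a deterministic rule that uses at most $K$ solutions and has violation probability at most $3\exp(-K/8)$ for all symmetric $\xi$.

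*Proof.* Draw $K$ independent triples $(y^i,a^i,\gamma^i)$ from Lemma 5.1. Assign each element $e$ to one index $i$ with the largest $a^i_e$, its *owner*. Write $a^i=\bar a^i+\tilde a^i$, where $\bar a^i$ keeps exactly the entries owned by $i$, and let $R=\sum_i\tilde a^i$.

Since $\sum_{j\ne i}a^j_e\ge R_e$ for every $i$,

$$R_e^2\le\sum_ia_e^i\sum_{j\ne i}a_e^j.$$

By independence, the right-hand side has expectation at most $K^2$. We can thus fix the triples such that $\|R\|_2^2\le nK^2$. This choice does not depend on the distribution of $\xi$.

On report $w$, the rule chooses $y^i$ with the smallest $(a^i)^\top w$. This minimum is at most $\min_j(a^j)^\top\xi$. By Lemma 5.1, a violation implies one of two events:

1. $(\gamma^i)^\top\xi\ge\Gamma/4$ for some $i$.
2. $(a^i)^\top\xi>\Gamma/4$ for all $i$.

The first event has probability at most $K\exp(-\Gamma^2/(32n))\le K\exp(-16K)$.

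For the second event, let $I=\{i:(\bar a^i)^\top\xi\le0\}$. The vectors $\bar a^i$ have disjoint supports and $\xi$ is symmetric. So the indices belong to $I$ independently, each with probability at least $1/2$, and Hoeffding's inequality gives $\mathbb P(|I|<K/4)\le\exp(-K/8)$.

If $|I|\ge K/4$, the second event implies $\sum_{i\in I}(\tilde a^i)^\top\xi>K\Gamma/16$. For each fixed $J\subseteq[K]$ we have $0\le\sum_{i\in J}\tilde a^i\le R$, and hence

$$\mathbb P\Big(\sum_{i\in J}(\tilde a^i)^\top\xi>\frac{K\Gamma}{16}\Big)\le\exp\Big(-\frac{\Gamma^2}{512n}\Big)\le\exp(-K).$$

A union bound over $J$ shows that the violation probability is at most

$$K\exp(-16K)+\exp(-K/8)+2^K\exp(-K)\le3\exp(-K/8).\qquad∎$$

Thus $O(\log(1/\varepsilon))$ solutions suffice for violation probability $\varepsilon\le1/2$, once $\Gamma$ is a sufficiently large multiple of $\sqrt{n\log(1/\varepsilon)}$. This number is optimal up to a constant factor. Consider selecting one of $n$ exactly queried elements with $c_e=d_e=1$. Here $V=1+\Gamma/n<2$, and under uniform signs every rule with $K$ solutions has violation probability at least $2^{-K}$.

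## 6 Conclusion and outlook

For independent centered deviations, the robust value under controllable uncertainty keeps its probabilistic meaning, even if the intervals are placed by an adversary who knows the true costs. The solution, however, cannot in general be taken from the inner robust problem. For binary queries, it suffices to charge observed deviations with their signs and at suitable rates. For fractional queries, the randomized rule keeps the classical exponential bound, whereas insisting on the full worst-case bound can raise the necessary budget by a factor of order $\sqrt{\ln n}$.

Three questions remain open for fractional queries and symmetric deviations. We do not know whether the factor $2.72$ in Theorem 3.6 can be removed, whether a deterministic rule can attain the exponent $\Gamma^2/(2n)$, or whether safe rules still need a budget of larger order than $\sqrt n$.

## References

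[BdHP21] D. Bertsimas, D. den Hertog, and J. Pauphilet. Probabilistic guarantees in robust optimization. *SIAM Journal on Optimization* 31, 2021.

[Ben04] V. Bentkus. On Hoeffding's inequalities. *Annals of Probability* 32, 2004.

[BGK18] D. Bertsimas, V. Gupta, and N. Kallus. Data-driven robust optimization. *Mathematical Programming* 167, 2018. arXiv:1401.0212.

[BK17] C. Buchheim and J. Kurtz. Min–max–min robust combinatorial optimization. *Mathematical Programming* 163, 2017.

[BN00] A. Ben-Tal and A. Nemirovski. Robust solutions of linear programming problems contaminated with uncertain data. *Mathematical Programming* 88, 2000.

[BS03] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming* 98, 2003.

[BS04] D. Bertsimas and M. Sim. The price of robustness. *Operations Research* 52, 2004.

[CGOP26] X. Chen, S. German, J. Omer, and M. Poss. Robust decision-dependent information discovery is harder than robust optimization. arXiv:2611.32110, 2026.

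[DKW19] E. Delage, D. Kuhn, and W. Wiesemann. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science* 65, 2019.

[Fel68] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume I. Third edition, Wiley, 1968.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GSS11] M. Gupta, Y. Sabharwal, and S. Sen. The update complexity of selection and related problems. arXiv:1108.5525, 2011.

[HKW15] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. K-adaptability in two-stage robust binary programming. *Operations Research* 63, 2015.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[JGVH24] Q. Jin, A. Georghiou, P. Vayanos, and G. A. Hanasusanto. Distributionally robust optimization with decision-dependent information discovery. arXiv:2404.05900, 2024.

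[LMM+23] E. Ley, R. Marx, M. Merkert, T. Niemann, and S. Stiller. Robust optimization under controllable uncertainty. Optimization Online, 2023; revised 2024 and 2025. Section numbers refer to the 2023 version.

[MDP25] F. Maggioni, F. Dabbene, and G. Ch. Pflug. Sampling methods for multi-stage robust optimization problems. *Annals of Operations Research*, 2025.

[NS06] A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization* 17, 2006.

[OPR24] J. Omer, M. Poss, and M. Rougier. Combinatorial robust optimization with decision-dependent information discovery and polyhedral uncertainty. *Open Journal of Mathematical Optimization* 5, 2024.

[RRS21] A. Ramachandra, N. Rujeerapaiboon, and M. Sim. Robust conic satisficing. arXiv:2107.06714, 2021.

[RU00] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk* 2, 2000.

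[VGY22] P. Vayanos, A. Georghiou, and H. Yu. Robust optimization with decision-dependent information discovery. arXiv:2004.08490.

[VKR12] P. Vayanos, D. Kuhn, and B. Rustem. A constraint sampling approach for multi-stage robust optimization. *Automatica* 48, 2012.
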